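# Exact Capacities of Two-Dimensional Write Channels with Small Grains or Few Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary write channels in which a bit-cell can take its value from a neighbour in either the down-track or the cross-track direction. Readback is noiseless. In the first model, each cell independently joins the grain of either of its two predecessors with probability $p$ each. For $p\le 1/10$, that is, up to 1.25 cells per grain, we show that the capacity without feedback equals the free energy of a triangular-lattice Ising model, an explicit double integral. For larger $p$ the integral is an upper bound. We then let the errors depend arbitrarily on the data. When at most 3% of the cells are in error, we obtain the list-decoding capacity of both the granular and the bit-patterned model from the same integral. Finally, for every local error model in every dimension, we express the list-decoding capacity at sufficiently small error fractions through a convergent power series.

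## I. Introduction

When a bit-cell is about as small as a grain or a patterned island, the medium no longer stores exactly what is written. A cell may receive the bit intended for a neighbour, so whether an error occurs depends on the data. Wood et al. [1] proposed recording at such densities and asked how much information is lost because the grain boundaries are unknown. The question is two-dimensional, since grains and write fields extend across tracks.

Iyengar, Siegel and Wolf [2] modelled these errors on a single track by $Y_i=X_{i-Z_i}$, where $Z_i$ is a channel state. They bounded the capacity for Bernoulli and Markov states, and applied the model to granular media by treating the tracks as independent. Mazumdar, Barg and Kashyap [3] studied a one-dimensional grain model with both random and worst-case errors. For list decoding they gave a lower bound only. Further one-dimensional bounds appear in [4]–[7]. In two dimensions, Kavčić et al. [8] bounded the capacity of a medium with rectangular grains, and Atay et al. [9] bounded the feedback capacity of channels whose memory follows a partial order. The closest exact result is that of Permuter, Asnani and Weissman [10]. Their POST channel can be read as a single track with geometrically distributed grain lengths.

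In this paper, we determine capacities of two-dimensional write channels exactly. The answers involve the function

$$
\Phi(a,c)=\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log\Big[1+a^2+2c^2-2c(1-a)(\cos t_1+\cos t_2)-2(a-c^2)\cos(t_1+t_2)\Big]\,dt_1\,dt_2 . \tag{1}
$$

Suppose that each cell independently joins the grain of its down-track or cross-track predecessor, with probability $p$ each. We prove that the capacity is

$$
C(p)=\Phi\Big((1-2p)(2p)^{2p/(1-2p)},\;2^{-h_2(p)}\Big),\qquad 0<p\le \tfrac1{10}.
$$

To our knowledge, no capacity was previously known exactly for a medium whose random grains extend in both directions. We obtain a similar formula for list decoding from a fraction $\tau\le0.03$ of worst-case errors. For any other local error model, including rectangular grains, we characterize the list-decoding capacity when $\tau$ is sufficiently small.

As in Muroga's method [11] and in [10], we choose the output law first and invert the channel to find the input. The difficulty is to show that this input is nonnegative. On one track, its entries come from products of $2\times2$ matrices. On an array, each entry is a two-dimensional partition function with weights of both signs, and every one of them must be controlled.

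The paper is organized as follows. Section II defines the channels. Section III inverts them and proves the positivity lemma. Section IV gives the capacity and the symmetric information rate (SIR) for random grains. Section V treats worst-case errors, and Section VI extends the analysis to general local error models. Section VII lists what remains open.

## II. Write Channel Model

### A. Notation

We write $\log$ for the logarithm to base 2, $h_2$ for the binary entropy function, and $\bar s=1-s$. The all-ones column vector is $\mathbf 1$.

The medium is the array $V=\{1,\dots,n\}^2$, whose $N=n^2$ cells are listed in raster order. A cell $v$ that is not on the border is *interior*. Its *predecessors* are $v'=v-e_1$ and $v''=v-e_2$, where $e_1,e_2$ are the unit vectors. The *context* of a binary array $y$ at $v$ is the set $\xi_v(y)=\{y_{v'},y_{v''}\}$. It is *pure* if it has one element and *mixed* otherwise.

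### B. Model

Each interior cell has a state $Z_v\in\{0,e_1,e_2\}$, and $Z_v=0$ on the border. The *bit-patterned channel* is the two-dimensional form of the model in [2]:

$$
Y_v=X_{v-Z_v}. \tag{2}
$$

In the *granular channel*, a cell with $Z_v=0$ starts a new grain, and any other cell belongs to the grain of $v-Z_v$:

$$
Y_v=\begin{cases}X_v,& Z_v=0,\\ Y_{v-Z_v},& Z_v\neq0.\end{cases} \tag{3}
$$

Each grain thus stores the bit of its first cell. Reversing the order of the cells, as in [2], [3], gives the physical rule that the last bit written prevails.

We consider two assumptions on the states.

*1) Bernoulli grain channel:* This is (3) with the interior states i.i.d., independent of the input, and

$$\mathbb P\{Z_v=e_1\}=\mathbb P\{Z_v=e_2\}=p\in(0,\tfrac12).$$

Asymptotically there are $1-2p$ grains per cell. Neither the encoder nor the decoder knows the states.

*2) Worst-case channels:* The states in (2) or (3) may depend on the entire input. The only restriction is that at most $\tau N$ cells are in error.

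### C. An Ising partition function

For $a,c>0$, let $\omega_{a,c}(y)$ be the product, over the interior cells, of the factors

$$
1\ \text{ if } \xi_v(y)=\{y_v\},\qquad a\ \text{ if } \xi_v(y)=\{\bar y_v\},\qquad c\ \text{ if } \xi_v(y)\text{ is mixed}.
$$

Put $\Omega_n(a,c)=\sum_y\omega_{a,c}(y)$.

**Proposition 1 (Free energy).** $\displaystyle\lim_{n\to\infty}\tfrac1N\log\Omega_n(a,c)=\Phi(a,c)$.

*Proof:* Consider the zero-field Ising model on the triangular lattice with real couplings $J_1,J_2,J_3$. Write $C_i=\cosh 2J_i$ and $S_i=\sinh 2J_i$. By Houtappel's solution [12], the logarithm of its partition function per site tends to

$$
1+\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log\big[C_1C_2C_3+S_1S_2S_3-S_1\cos t_1-S_2\cos t_2-S_3\cos(t_1+t_2)\big]\,dt_1\,dt_2 .
$$

With $\sigma_v=(-1)^{y_v}$, our factor at $v$ equals

$$\kappa\exp(J_1\sigma_v\sigma_{v'}+J_2\sigma_v\sigma_{v''}+J_3\sigma_{v'}\sigma_{v''}),$$

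where $e^{4J_1}=e^{4J_2}=1/a$, $e^{4J_3}=a/c^2$ and $\kappa^4=ac^2$. Apart from $O(n)$ boundary edges, each edge of the triangular lattice occurs exactly once. Formula (1) now follows from

$$
4\kappa^2S_1=2c(1-a),\qquad 4\kappa^2S_3=2(a-c^2),\qquad 4\kappa^2(C_1C_2C_3+S_1S_2S_3)=1+a^2+2c^2. \qquad\blacksquare
$$

## III. Inverting the Channel

### A. The inverse matrix

**Lemma 2 (Inversion).** Assign an invertible $2\times2$ matrix $g_\xi$ to each context $\xi$, and use the identity matrix at border cells. If

$$G(x,y)=\prod_v g_{\xi_v(y)}(x_v,y_v),$$

then $G$ is invertible and

$$G^{-1}(y,x)=\prod_v g^{-1}_{\xi_v(y)}(y_v,x_v).$$

The same holds with $\xi_v(x)$ in place of $\xi_v(y)$ in both formulas.

*Proof:* Multiply the proposed inverse by $G$. The $(y,\tilde y)$ entry is

$$\prod_v\big(g^{-1}_{\xi_v(y)}\,g_{\xi_v(\tilde y)}\big)(y_v,\tilde y_v),$$

which is 1 when $y=\tilde y$. Otherwise, consider the first cell at which $y$ and $\tilde y$ differ. The contexts agree there, so its factor is 0. The last assertion follows by transposition. ∎

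### B. Positivity

Applying such an inverse will lead to signed sums of the following kind.

A *network* is a finite ordered set of nodes, each either *active* or *frozen*. An active node $v$ carries a variable $\eta_v\in\{0,1\}$, and a frozen node has $\eta_v=0$. Every node has two inputs. An input is either a constant in $\{0,1\}$ or is *wired* to an earlier active node $u$, in which case it is specified to be $\eta_u$ or $1-\eta_u$. At most two inputs are wired to any node, and the two inputs of a node are never wired to the same node.

Let $j_v\in\{0,1,2\}$ be the sum of the inputs of $v$. The weight of $v$ is $\alpha_{j_v}$ if $\eta_v=0$, and $-\beta_{j_v}$ if $\eta_v=1$. Let $\Xi$ be the sum, over all $\eta$, of the product of the node weights. We write

$$
(\alpha_0,\alpha_1,\alpha_2)=(1-d_0,\,1,\,1+d_1),\qquad(\beta_0,\beta_1,\beta_2)=(0,\,b_0,\,b_0+b_1),\qquad \varepsilon=d_1-d_0 .
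$$

**Lemma 3 (Positivity).** Every network has $\Xi>0$ if either of the following holds:

(i) $0\le b_0\le\frac19$, $\;0.47b_0\le b_1\le b_0$, $\;\beta_2\le0.168$, $\;\frac78\beta_2\le d_0\le0.18$, $\;d_1\le0.231$, and $0\le\varepsilon\le0.082$;

(ii) $d_0=-d_1=\lambda^2$, $\;b_0=\lambda$ and $b_1=-\lambda^3$, where $0\le\lambda\le\frac1{10}$.

The proof changes one wire at a time. This device comes from the ratio recursions for the independence polynomial [13], [14].

*Proof:* When $\Xi>0$, let $\langle\cdot\rangle$ denote the average with respect to the signed weights, normalized by $\Xi$. Put $K=1.3$ and $I=[-\frac13,\frac17]$. We prove three statements together:

(a) $\Xi>0$.

(b) Changing one constant input multiplies $\Xi$ by a factor in $[1/K,K]$.

(c) If at most one input is wired to an active node $u$, then $\langle\eta_u\rangle\in I$.

We use induction on the number of nodes plus the number of active nodes. The empty network has $\Xi=1$.

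*Step 1: (a) and (b).* Let $w$ be a node with a constant input, of value $i$. The first node always qualifies. For $s=0,1$, let $\mathcal G_s$ be the network obtained by deleting $w$ and replacing the inputs wired to it by their values at $\eta_w=s$.

Put $\theta=\Xi(\mathcal G_1)/\Xi(\mathcal G_0)$ if $w$ is active, and $\theta=0$ if it is frozen. The two networks differ in at most two constants, so $0\le\theta\le K^2$.

Let $\mu_s$ be the average in $\mathcal G_s$ of the other input of $w$. If that input is wired to $u$, then at most one input of $\mathcal G_s$ is wired to $u$. Hence $\mu_s\in[-\frac13,\frac43]$ in all cases.

Summing over $\eta_w$ gives $\Xi=\Xi(\mathcal G_0)F_i$, where

$$
F_0=1-d_0+\mu_0d_0-\theta\mu_1b_0,\qquad F_1=1+\mu_0d_1-\theta(b_0+\mu_1b_1).
$$

Therefore

$$
KF_0-F_1=\big[0.3-Kd_0+\mu_0(Kd_0-d_1)\big]+\theta\big[b_0-\mu_1(Kb_0-b_1)\big], \tag{4}
$$

$$
KF_1-F_0=\big[0.3+d_0+\mu_0(Kd_1-d_0)\big]-\theta\big[Kb_0+\mu_1(Kb_1-b_0)\big]. \tag{5}
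$$

We claim that both are positive.

Assume (i). At the two endpoints for $\mu_0$, the first bracket in (4) equals $0.3-1.4d_0+\varepsilon/3$ and $0.3-0.9d_1-1.3\varepsilon/3$. It is thus at least $0.048$. The remaining term is at least $-1.69\cdot0.107\,b_0>-0.021$.

The first bracket in (5) is at least $0.3+0.9d_0-1.3\varepsilon/3\ge0.264+b_0$. The second is at most $1.7b_0$. So (5) is at least $0.264-1.88b_0>0$.

Under (ii), both first brackets are at least $0.279$. The remaining terms in (4) and (5) are at least $-0.127$ and $-0.277$, respectively.

This proves the claim. Hence $F_1<KF_0<K^2F_1$, which forces $F_0,F_1>0$ and gives (a) and (b).

*Step 2: Reduction of (c).* Let $\mathcal H_s$ be obtained by freezing $u$ and replacing the input wired to it, if any, by its value at $\eta_u=s$. Let $\mathcal G$ be $\mathcal H_1$ with $u$ deleted, and write $j=j_u$.

The terms of $\Xi$ with $\eta_u=0$ sum to $\Xi(\mathcal H_0)$. Those with $\eta_u=1$ sum to $-\Xi(\mathcal G)\langle\beta_j\rangle_{\mathcal G}$. Also, $\Xi(\mathcal H_1)=\Xi(\mathcal G)\langle\alpha_j\rangle_{\mathcal G}$. Thus

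$$
\langle\eta_u\rangle=\frac R{1+R},\qquad R=-\frac{\Xi(\mathcal H_1)}{\Xi(\mathcal H_0)}\cdot\frac{\langle\beta_j\rangle_{\mathcal G}}{\langle\alpha_j\rangle_{\mathcal G}} .
$$

The first quotient in $R$ lies in $(0,K]$. It therefore suffices to prove

$$
-\frac5{39}\le\frac{\langle\beta_j\rangle_{\mathcal G}}{\langle\alpha_j\rangle_{\mathcal G}}\le\frac5{26}, \tag{6}
$$

because then $R\in[-\frac14,\frac16]$ and $R/(1+R)\in I$.

*Step 3: Proof of (6).* All averages are now taken in $\mathcal G$. Let $\eta',\eta''$ be the variables behind the two inputs of $u$. For a constant input, take the variable to be identically 0. Put

$$\pi'=\langle\eta'\rangle,\qquad\pi''=\langle\eta''\rangle,\qquad\chi=\langle(1-\eta')\eta''\rangle .$$

By induction, $\pi',\pi''\in I$. Restricting the sum to $\eta'=0$ amounts to freezing a node. So $\chi$ is $1-\pi'$ times another number in $I$, and $\chi\in[-\frac49,\frac4{21}]$.

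Let $j^*$ be the value of $j$ at $\eta'=\eta''=0$. If $j^*=1$, label the inputs so that $j=\eta'+1-\eta''$. Direct expansion gives:

| $j^*$ | $\langle\alpha_j\rangle$ | $\langle\beta_j\rangle$ |
|---|---|---|
| 0 | $1-d_0(1-\pi'-\pi'')+\varepsilon(\pi''-\chi)$ | $b_0\pi'+b_1\pi''+(b_0-b_1)\chi$ |
| 1 | $1+d_1(\pi'-\pi'')+\varepsilon\chi$ | $b_0+b_1(\pi'-\pi'')-(b_0-b_1)\chi$ |
| 2 | $1+d_0(1-\pi'-\pi'')+\varepsilon(1-\pi'-\chi)$ | $b_0(1-\pi'')+b_1(1-\pi')+(b_0-b_1)\chi$ |

Under (ii), every row has $\langle\alpha_j\rangle\ge0.96$ and $-0.08\le\langle\beta_j\rangle\le0.16$, which gives (6).

Under (i), we have $0\le b_0-b_1\le0.0589$ and $b_1\le0.084$. We take the rows in turn.

- If $j^*=0$, then $\langle\alpha_j\rangle\ge0.657$ and $|\langle\beta_j\rangle|\le\frac13\beta_2+\frac49(b_0-b_1)\le0.0822$.
- If $j^*=1$, then $\langle\alpha_j\rangle\ge0.853$ and $0\le\langle\beta_j\rangle\le\frac{13}9b_0+\frac2{63}b_1\le0.1632$.
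- If $j^*=2$, then $\langle\beta_j\rangle\ge0$ and $\langle\alpha_j\rangle\ge\underline\alpha:=1+\frac78\beta_2(1-\pi'-\pi'')$. Since $b_0\ge b_1\ge0.3\beta_2$, the quantity $\frac5{26}\underline\alpha-\langle\beta_j\rangle$ is nondecreasing in $\pi'$ and $\pi''$ for fixed $\chi$. It is therefore at least
$$\tfrac5{26}-1.053\,\beta_2-\tfrac4{21}(b_0-b_1)>0.004 .$$

In each case (6) follows. ∎

## IV. Bernoulli Grain Channel

### A. Capacity

Let

$$C(p)=\limsup_{n\to\infty}\frac1N\max_{P}I(X;Y),$$

where $P$ ranges over the input laws. Define

$$
\gamma=(2p)^{2p/(1-2p)},\qquad a=(1-2p)\gamma,\qquad c=2^{-h_2(p)} .
$$

**Theorem 4 (Capacity).** For $0<p<\frac12$, we have $C(p)\le\Phi(a,c)$. For $0<p\le\frac1{10}$, we have $\max_PI(X;Y)=\log\Omega_n(a,c)$ for every $n$, and hence

$$C(p)=\Phi(a,c).$$

In this range the maximizing input law is unique, and every rate below $C(p)$ is achievable with vanishing error probability.

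*Proof:* The channel matrix is $W(x,y)=\prod_vg_{\xi_v(y)}(x_v,y_v)$. For a mixed context, $g$ is a binary symmetric channel with crossover probability $p$. For the pure context $\{s\}$, it is the Z-channel

$$g(s,s)=1,\qquad g(\bar s,s)=2p,\qquad g(\bar s,\bar s)=1-2p .$$

*Upper bound.* Let $q_\xi(y_v)\in\{1,a,c\}$ be the factor of $\omega_{a,c}$ at $v$, and let $Q=\omega_{a,c}/\Omega_n(a,c)$. The values of $a$ and $c$ are chosen so that, for every context $\xi$ and both inputs $s$,

$$
\sum_{t\in\{0,1\}} g_\xi(s,t)\log\frac{g_\xi(s,t)}{q_\xi(t)}=0 .
$$

Consequently, given any input $x$, the terms of

$$
\log\frac{W(x,Y)}{Q(Y)}-\log\Omega_n=\sum_{v\text{ interior}}\log\frac{g_{\xi_v(Y)}(x_v,Y_v)}{q_{\xi_v(Y)}(Y_v)} \tag{7}
$$

are bounded martingale differences. Averaging over $x$ gives

$$
I(X;Y)=\log\Omega_n-D(PW\,\|\,Q), \tag{8}
$$

where $D$ is relative entropy. With Proposition 1, this proves the upper bound.

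*The optimal input.* By (8), the value $\log\Omega_n$ is attained exactly when $P=QW^{-1}$. The entries of this vector sum to 1, because $W\mathbf 1=\mathbf 1$. It remains to show that they are nonnegative. By Lemma 2,

$$
\Omega_n\,P(x)=\sum_y\ \prod_{v\text{ interior}}q_{\xi_v(y)}(y_v)\,g^{-1}_{\xi_v(y)}(y_v,x_v), \tag{9}
$$

where $y$ agrees with $x$ on the border.

Fix $x$ and put $\eta_v=x_v\oplus y_v$. Let $j_v$ count the predecessors $u$ of $v$ with $y_u=x_v$. With $B=c(1-p)/(1-2p)$, the factor at $v$ in (9) is as follows.

| | $j_v=0$ | $j_v=1$ | $j_v=2$ |
|---|---|---|---|
| $\eta_v=0$ | $\gamma$ | $B$ | $1$ |
| $\eta_v=1$ | $0$ | $-Bp/(1-p)$ | $-2p\gamma$ |

Each cell is a predecessor of at most two cells. After dividing every factor by $B$, the sum (9) is therefore the sum $\Xi$ of a network with

$$
\alpha_0=\gamma/B,\qquad\alpha_2=1/B,\qquad\beta_1=\frac p{1-p},\qquad\beta_2=2p\,\alpha_0 .
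$$

*Verification of condition (i).* Let $p\le\frac1{10}$, and put

$$
\delta=(2-p)\ln(1-p)-\ln(1-2p)=\sum_{k\ge2}\Big(\frac{2^k-2}k+\frac1{k-1}\Big)p^k,\qquad \nu=\frac{4p^2}{1-2p}\ln\frac1{2p}.
$$

Both $\delta/p$ and $\nu/p$ increase on this range, and

$$2p^2\le\delta\le0.23p,\qquad 6.4p^2\le\nu\le0.805p .$$

From the definitions,

$$
-\ln\alpha_0=p\ln\tfrac1{4p}+\nu+\delta,\qquad\ln\alpha_2=p\ln\tfrac1p-\delta,\qquad\ln(\alpha_0\alpha_2)=p\ln4-\nu-2\delta .
$$

The first expression is at most $\frac1{4e}+0.1035<0.196$, and at least $p(\ln\frac1{4p}+8.4p)\ge1.75p$. Hence $\alpha_0\ge0.82$, and

$$
d_0\ge1.75p\,\alpha_0=\tfrac78\beta_2,\qquad\beta_2\le2pe^{-1.75p}\le0.168,\qquad\frac{\beta_2}{\beta_1}=2(1-p)\alpha_0\in[1.47,2].
$$

The second expression increases with $p$, since $p\ln\frac1p$ has derivative above $1.3$ while $\delta'<0.5$. Evaluating it at $p=\frac1{10}$ gives $1\le\alpha_2\le1.231$.

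The third expression is nonnegative, and is at most $p\ln4-10.4p^2\le0.0462$. Thus

$$
0\le\varepsilon=\alpha_0+\alpha_2-2\le\alpha_2+e^{0.0462}/\alpha_2-2\le0.082 .
$$

Finally, $b_0=\beta_1\le\frac19$. So Lemma 3 applies, and $P(x)>0$ for every $x$.

*Coding.* Under this input the output law is $Q$. By (7) and Azuma's inequality, the information density divided by $N$ tends in probability to $\Phi(a,c)$. Feinstein's lemma then gives codes at every smaller rate. ∎

The optimal stored pattern is thus an Ising field. The encoder can produce this field exactly without observing the grains or the stored bits.

### B. I.i.d. input process

Uniform inputs give a lower bound for every $p$. Let $C_{iud}(p)$ denote their information rate per cell.

**Proposition 5 (SIR).** For $0<p<\frac12$, put $\rho=\dfrac{1-\sqrt{1-4p^2}}{1+\sqrt{1-4p^2}}$. Then

$$
C_{iud}(p)=\frac{1+\rho}2\Big[h_2(\tfrac12-p)-\tfrac12h_2(2p)\Big]+\frac{1-\rho}2\big[1-h_2(p)\big].
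$$

*Proof:* Each $X_v$ is uniform and independent of the earlier outputs. By the chain rule, a cell contributes the first bracket when its context is pure, and the second when it is mixed. Its predecessors agree if they lie in the same grain, and otherwise they agree with probability $\frac12$.

Follow the states backwards from the two predecessors. While the paths are distinct, their distance along an antidiagonal changes by $-1,0,1$ with probabilities $p^2,2p^2,p^2$. With the remaining probability, a path stops. Far from the border, the probability that the paths meet therefore tends to the smaller root of $\rho=p^2(1+\rho)^2$. ∎

At $p=\frac1{10}$, the formulas give $C\approx0.576$ and $C_{iud}\approx0.571$ bit per cell. The capacity is about $0.72$ bit per grain, whereas the genie argument of [2], which reveals the states, bounds it only by one bit per grain. At two cells per grain ($p=\frac14$), the capacity lies between about $0.51$ and $0.53$ bit per grain.

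## V. Worst-Case Errors

### A. Local error models

A *local error model* of range $r\ge1$ on $\mathbb Z^d$ specifies, for each binary array $x$, which finite sets $S$ of cells may be in error. We call these sets *admissible* and require the following.

1. The empty set is admissible.
2. The rule is translation invariant, and depends on $x$ only within distance $r$ of $S$ in the maximum norm.
3. If $S$ and $S'$ are more than $2r$ apart, then $S\cup S'$ is admissible exactly when both $S$ and $S'$ are.

On a cube of $N=n^d$ cells, we use only sets whose $r$-neighbourhood lies in the cube.

Channels (2) and (3) are local with $r=1$. An error at $v$ is allowed when $y_v\in\xi_v(x)$ in (2), and when $y_v\in\xi_v(y)$ in (3). Any finite family of grain shapes that includes the single cell also gives a local model, since a grain containing no error can be split into single cells. This covers the grains of [3] and the rectangles of [8].

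A code is *$(\tau,L)$-list-decodable* if no output can be reached from more than $L$ codewords through admissible sets of size at most $\tau N$. The *list-decoding capacity* $C_{\ell}(\tau)$ is the supremum of the rates of such codes, with $L$ fixed as $n\to\infty$.

For $0<\lambda\le1$, let $A_\lambda(x,y)=\lambda^{|S|}$ if the set $S$ on which $x$ and $y$ differ is admissible for $x$. Otherwise let $A_\lambda(x,y)=0$. A *packing* is a row vector $P\ge0$ with $PA_\lambda\le\mathbf 1^{T}$. A *cover* is a column vector $Q\ge0$ with $A_\lambda Q\ge\mathbf 1$. By linear programming duality, the largest mass of a packing equals the smallest mass of a cover. Call it $M_n(\lambda)$, and put $\phi_n=\frac1N\log M_n$.

These are weighted versions of the programs in [5], [15]. The next proposition adapts the classical link between such programs and list decoding [16].

**Proposition 6 (Variational formula).** For every local error model, $\phi=\lim_n\phi_n=\inf_n\phi_n$ exists and is nonincreasing. For $\tau>0$,

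$$
C_\ell(\tau)=\max_{0<\lambda\le1}\big[\phi(\lambda)+\tau\log\lambda\big]. \tag{10}
$$

*Proof:* Split a large cube into cubes of a fixed size and $o(N)$ leftover cells. The product of covers of the small cubes, with weight 1 on the leftover bits, is a cover. Hence $\lim\phi_n=\inf\phi_n$. Moreover $0\le\phi_n\le1$, and for $\lambda<\lambda'$,

$$\phi_n(\lambda')\le\phi_n(\lambda)\le\phi_n(\lambda')+\log(\lambda'/\lambda).$$

So the convergence is uniform on $[2^{-1/\tau},1]$, the only interval that matters in (10).

For achievability, fix $\lambda$ and $\epsilon>0$. Draw $\lfloor M_n\lambda^{\tau N}2^{-\epsilon N}\rfloor$ codewords independently from a normalized optimal packing. Each can reach a given output with at most $\tau N$ errors with probability at most $\lambda^{-\tau N}/M_n$. The probability that some output can be reached from $L+1$ codewords is then at most $2^N2^{-\epsilon N(L+1)}$. This is below 1 for $L=\lceil1/\epsilon\rceil$.

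For the converse, regard the arrays on a cube of side $m$ as letters. Use Hamming distortion on admissible pairs, and forbid all other pairs. Let $Q$ be an optimal cover. For any source of letters, the test channel $A_\lambda(x,y)Q(y)/(A_\lambda Q)(x)$ satisfies

$$I(X;Y)-\mathbb E\,d_H(X,Y)\log\lambda\le\log M_m(\lambda).$$

Fix $\tau'\in(0,\tau)$. By Lagrange duality, the rate-distortion function of every source at distortion $\tau'm^d$ is at most $m^dR$, where

$$R=\max_\lambda\,[\phi_m(\lambda)+\tau'\log\lambda].$$

Now apply the type covering lemma [17]. Given a joint type of length $k$ with mutual information $I$, it provides $2^{k(I+o(1))}$ output sequences such that every input of the corresponding type has that joint type with one of them. We round optimal test channels to joint types without enlarging their supports. There are only polynomially many types.

We obtain a set of $2^{N(R+o(1))}$ arrays into which every input can be mapped with at most $\tau N$ admissible errors. A $(\tau,L)$-list-decodable code has at most $L$ times that many words. Let $\tau'\uparrow\tau$ and $m\to\infty$. ∎

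The converse exhibits data-dependent errors that confine the output to a small set. Hence $C_\ell(\tau)$ is also the infimum of the Shannon capacities over all ways of choosing at most $\tau N$ admissible errors as a function of the data.

### B. Bit-patterned and granular channels

**Theorem 7 (List-decoding capacity).** For each of the channels (2) and (3), and for $0<\tau\le0.03$,

$$
C_\ell(\tau)=\max_{0<\lambda\le1/10}\Big[\Phi\Big(1-\lambda,\frac1{1+\lambda}\Big)+\tau\log\lambda\Big].
$$

*Proof:* Let $\lambda<1$, and now write $a=1-\lambda$ and $c=1/(1+\lambda)$. The matrix $A_\lambda$ has the form in Lemma 2, with contexts read from $x$ for (2) and from $y$ for (3). The local inverses have rows indexed by $y_v$ and columns by $x_v$. For the pure context $\{s\}$, in the order $(s,\bar s)$, and for a mixed context, they are respectively

$$
\begin{pmatrix}1&0\\-\lambda&1\end{pmatrix}\qquad\text{and}\qquad\frac1{1-\lambda^2}\begin{pmatrix}1&-\lambda\\-\lambda&1\end{pmatrix}.
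$$

Put $P=\mathbf 1^TA_\lambda^{-1}$ and $Q=A_\lambda^{-1}\mathbf 1$. These vectors have the same mass and satisfy their constraints with equality. If both are nonnegative, both are optimal.

For (3), taking row sums gives $Q=\omega_{a,c}$. For (2), taking column sums gives $P(x)=\omega_{a,c}(\tilde x)$, where $\tilde x$ is $x$ complemented on the cells with odd coordinate sum. In both cases the mass is $\Omega_n(a,c)$.

Each entry of the other vector is a signed sum over $\eta=x\oplus y$. For (3), let $j_v$ count the predecessors $u$ with $y_u=x_v$. For (2), let it count those with $x_u\ne y_v$. After multiplying every interior factor by $1-\lambda^2$, we obtain a network with

$$\alpha=(1-\lambda^2,\,1,\,1-\lambda^2),\qquad\beta=(0,\,\lambda,\,\lambda-\lambda^3).$$

Lemma 3(ii) now gives

$$
\phi(\lambda)=\Phi(a,c)\qquad\text{for }0<\lambda\le\tfrac1{10}. \tag{11}
$$

It remains to exclude $\lambda>\frac1{10}$ from (10). We first show that

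$$
\phi(\lambda)\le\log(2-\lambda)\qquad\text{for }\lambda\le\tfrac14 . \tag{12}
$$

For (3), $\omega_{a,c}$ is a cover. Summing it over the cells in reverse order gives (12), because $2c\le1+a=2-\lambda$.

For (2), it suffices to cover each track using only errors along that track. For a word $y$ preceded by the input bit $s$, define

$$
Q^s(\text{empty word})=1,\qquad Q^s(sy)=Q^s(y),\qquad Q^s(\bar sy)=Q^{\bar s}(y)-\lambda Q^s(y).
$$

By induction on the length, $Q^0(y)$ and $Q^1(y)$ are positive and within a factor 2 of each other when $\lambda\le\frac14$. The same induction shows that every covering constraint holds with equality. Each additional cell multiplies the mass by $2-\lambda$, which proves (12).

Jensen's inequality, applied to $\Omega_n$ and to (1), gives

$$1+\tfrac14\log a+\tfrac12\log c\ \le\ \Phi(a,c)\ \le\ \tfrac12\log(1+a^2+2c^2).$$

Put $\psi(\lambda)=\phi(\lambda)+0.03\log\lambda$. These bounds and (11) yield $\psi(0.04)>0.817$ and $\phi(0.1)<0.8961$. Using (12) and the monotonicity of $\phi$, we find:

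- on $[0.1,0.15]$, $\;\psi\le0.8961+0.03\log0.15<0.815$;
- on $[0.15,0.25]$, $\;\psi\le\log1.85+0.03\log0.15<0.806$, since $\log(2-\lambda)+0.03\log\lambda$ decreases there;
- on $[0.25,1]$, $\;\psi\le\log1.75<0.808$.

Thus, for $\lambda\ge0.1$ and $\tau\le0.03$,

$$\phi(\lambda)-\phi(0.04)<0.03\log\frac{0.04}\lambda\le\tau\log\frac{0.04}\lambda .$$

The maximum in (10) is therefore attained where (11) holds. ∎

## VI. General Local Error Models

For other grain shapes the inverse need not factor as in Lemma 2. We show that it still solves the linear program when $\lambda$ is small. The tool is a matrix form of the Gruber–Kunz bound [18], proved by the induction familiar from the local lemma [13].

**Lemma 8 (Local perturbations).** Consider a finite graph of maximum degree at most $\Delta$, and put $\epsilon=3^{-\Delta}/2$. Let $f$ map sets of vertices to square matrices, equipped with a submultiplicative norm in which the identity has norm 1. Suppose that $f(\emptyset)=\mathrm{Id}$, that $\|f(S)\|\le\epsilon^{|S|}$, and that $f(S\cup S')=f(S)f(S')$ for disjoint, nonadjacent sets. Then every $F(U)=\sum_{S\subseteq U}f(S)$ is invertible, and

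$$\|F(U)F(U\setminus v)^{-1}-\mathrm{Id}\|\le\tfrac12\qquad(v\in U).$$

In particular, $\|F(U)^{-1}\|\le2^{|U|}$. If $f$ takes real scalar values, then $F(U)>0$.

*Proof:* We use induction on $|U|$. Let $\overline T$ denote $T$ together with its neighbours. Separating the component of $S$ that contains $v$ gives

$$
F(U)=F(U\setminus v)+\sum_{T}f(T)F(U\setminus\overline T),
$$

where $T\subseteq U$ ranges over the connected sets containing $v$. Passing from $U\setminus v$ to $U\setminus\overline T$ removes at most $\Delta|T|$ vertices. Telescoping with the induction hypothesis gives

$$\|F(U\setminus\overline T)F(U\setminus v)^{-1}\|\le2^{\Delta|T|}.$$

It remains to show that $\sum_Tz^{|T|}\le\frac12$, where $z=\frac12(2/3)^\Delta$. Let $\Sigma_k$ be the largest such sum over all roots $v$, restricted to $|T|\le k$. The components of $T\setminus v$ can be assigned to distinct neighbours of $v$. Hence $\Sigma_k\le z(1+\Sigma_{k-1})^\Delta$. Since $\Sigma_0=0$, every $\Sigma_k$ is at most $\frac12$. ∎

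**Theorem 9 (Small error fractions).** Fix a local error model, in any dimension, that allows at least one nonempty error set. There are $\lambda_0,\tau_0>0$, depending on the model, with the following properties.

1. For every $n$ and $0<\lambda\le\lambda_0$, we have $M_n(\lambda)=\mathbf 1^TA_\lambda^{-1}\mathbf 1$.
2. The function $\phi$ extends analytically to $|\lambda|<\lambda_0$. Its Taylor coefficients are the limits of those of $\frac1N\log(\mathbf 1^TA_\lambda^{-1}\mathbf 1)$.
3. For $0<\tau\le\tau_0$, we have $C_\ell(\tau)=\max_{0<\lambda\le\lambda_0}[\phi(\lambda)+\tau\log\lambda]$.

*Proof:* Join two cells if their distance is at most $2r$. Put $\Delta=(4r+1)^d-1$, and take $\epsilon$ as in Lemma 8. As the norm, use the larger of the maximum absolute row sum and the maximum absolute column sum. Allow $\lambda$ to be complex.

Let $E_S$ be the part of $A_\lambda$ in which the error set is exactly $S$. Then $\|E_S\|\le|\lambda|^{|S|}$, and $E_S$ acts only on the tensor factors within distance $r$ of $S$. For disjoint, nonadjacent sets these factors are disjoint, and $E_{S\cup S'}=E_SE_{S'}$.

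Put $A_U=\sum_{S\subseteq U}E_S$. For $|\lambda|\le\epsilon$, Lemma 8 gives $\|A_U^{-1}\|\le2^{|U|}$. Define

$$
D_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}A_U^{-1},\qquad\text{so that}\qquad A_\lambda^{-1}=\sum_SD_S\quad\text{and}\quad\|D_S\|\le3^{|S|}.
$$

Near $\lambda=0$, expand each $A_U^{-1}$ as a Neumann series. The alternating sum retains only the products $E_{S_1}\cdots E_{S_k}$ with $S_1\cup\dots\cup S_k=S$. Hence $D_S$ vanishes to order at least $|S|$ at 0, and the Schwarz lemma gives

$$\|D_S\|\le(3|\lambda|/\epsilon)^{|S|}.$$

This is at most $\epsilon^{|S|}$ when $|\lambda|\le\lambda_0:=\epsilon^2/3$.

For disjoint, nonadjacent sets, $D_{S\cup S'}=D_SD_{S'}$, and these two matrices again act on disjoint tensor factors. Lemma 8 therefore applies to each of the scalar functions

$$
S\mapsto(D_S\mathbf 1)(y),\qquad S\mapsto(\mathbf 1^TD_S)(x),\qquad S\mapsto2^{-N}\mathbf 1^TD_S\mathbf 1 .
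$$

For real $\lambda\in(0,\lambda_0]$, the first two show that $A_\lambda^{-1}\mathbf 1$ and $\mathbf 1^TA_\lambda^{-1}$ are positive. They are a cover and a packing of equal mass, which proves the first property.

The third function expresses $2^{-N}\mathbf 1^TA_\lambda^{-1}\mathbf 1$ as a product of $N$ analytic factors, each within $\frac12$ of 1. So the functions $\phi_n$ have uniformly bounded analytic extensions to the disc. They converge on $(0,\lambda_0)$, and Vitali's theorem gives the second property.

Finally, take a cube large enough that $A_{\lambda_0}(x,y)>0$ for some $x\ne y$. The cover $\mathbf 1$ remains a cover when its entry at $x$ is reduced by $A_{\lambda_0}(x,y)$. Hence $\phi(\lambda_0)<1$, and the values $\lambda>\lambda_0$ contribute at most $\phi(\lambda_0)$ to (10).

On the other hand, the constant vector $(1+\lambda)^{-N}$ is a packing. So the value $\lambda=\tau$ contributes at least $1-\log(1+\tau)+\tau\log\tau$, which tends to 1 as $\tau\to0$. This proves the third property. ∎

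## VII. Conclusions

We determined the capacity of the two-dimensional Bernoulli grain channel for $p\le1/10$. We also determined the list-decoding capacities of the two-dimensional bit-patterned and granular channels for error fractions up to $0.03$. All three are expressed through the free energy of the triangular Ising model. For any local error model, inversion of the error matrix gives the list-decoding capacity at sufficiently small error fractions.

The constants $1/10$ and $0.03$ come from our estimates, and we do not claim that they are sharp. For $p>1/10$ we have only the bounds of Theorem 4 and Proposition 5. The worst-case results concern list decoding and do not determine the best rate under unique decoding. It also remains to construct efficient codes that produce the optimal Ising field, and to include a noisy readback channel.
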